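# Information on sub-vectors: minimax estimation of quantiles and shortfalls of aggregated variables in high dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** The law of a sum of $d$ dependent risks often has to be estimated from $n$ joint observations and from the laws of some sub-vectors. We determine what the second kind of information is worth, in the worst case and for large $d$, when all $k$-dimensional marginal laws are known exactly. For expectations of Lipschitz functions of the sum, it multiplies the sample size by $k^2$. More precisely, for any common integrable marginal law, the minimax error per risk is, up to universal constants, the mean absolute error of an average of $(n+1)k^2$ independent copies of one risk. For quantiles, the optimal rate is $1/\sqrt{k(n+k)}$. This holds on average over the level for risks with a moment of order greater than 2, and at a fixed level for bounded risks whose sum has a regular distribution function. The upper bounds hold in every dimension and for unequal marginal laws.

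*Key words and phrases.* Risk aggregation, dependence uncertainty, overlapping marginals, quantile estimation, minimax rates.

## 1. Introduction

Let $\mathbf X=(X_1,\dots,X_d)$ be a vector of risks with known marginal laws $F_1,\dots,F_d$, and let $S=X_1+\dots+X_d$. Capital requirements and reinsurance premiums are computed from the quantiles $Q_p(S)$ (*Value at Risk*), from the *Expected Shortfall* $\mathrm{ES}_p(S)=\frac1{1-p}\int_p^1Q_u(S)\,du$, and from expectations such as $\mathbb E(S-t)_+$. These quantities depend on the copula of $\mathbf X$. Two usual sources of information on it are a small sample of $\mathbf X$ and the laws of some sub-vectors.

Without a sample, one can only bound the risk measures. Bounds using multivariate marginals are given in [6, 7, 17]. Other kinds of information on groups of risks are treated in [13, 18, 22]. With a sample, Mainik [14] and Cuberos, Masiello and Maume-Deschamps [4] study the rate $n^{-1/2}$ for the law of $S$, in fixed dimension and under regularity conditions on the copula. The authors of [4] also insert the law of a sub-vector into their empirical checkerboard copula. They observe a gain in simulations, and they leave open the problem of quantifying the effect of additional information.

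In this paper we solve that problem, in the minimax sense and over all estimators, when the laws of all sub-vectors of size $k$ are known. If the copula is exchangeable, one such sub-vector suffices. For independent $\xi_1,\xi_2,\dots$ with law $F$, put
$$e_F(N)=\mathbb E\Big|\frac{\xi_1+\dots+\xi_N}{N}-\mathbb E\xi_1\Big|.$$
Given $n\ge0$ independent observations of $\mathbf X$, we prove the following.

1. If the risks are integrable, $\mathbb E\phi(S)$ can be estimated for every 1-Lipschitz $\phi$ with mean error at most
$$C\sum_{i=1}^d e_{F_i}\big((n+1)k^2\big).$$
For **every** common integrable marginal law, this is the order of the worst-case minimax error when $d$ is large. The constants are universal. The upper bound also holds for $(1-p)\mathrm{ES}_p$, uniformly in $p$.
2. If the risks have a moment of order $\gamma>2$, the quantile function can be estimated in $L^1(0,1)$ with mean error at most
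$$\frac{C_\gamma}{\sqrt{k(n+k)}}\sum_{i=1}^d\|X_i-\mathbb EX_i\|_\gamma .$$
The same rate holds at a fixed level for bounded risks, under a regularity condition on the law of $S$. In both cases the rate is optimal for large $d$.

Thus, for $n\ge k$, the sub-vectors multiply the sample size by $k^2$ in the first problem and by $k$ in the second. The case $n=0$ gives the order of the dependence uncertainty itself. For instance, if $\mathbf X$ and $\mathbf X'$ have finite variances and the same $k$-dimensional marginals, their sums satisfy
$$\int_0^1|Q_p(S)-Q_p(S')|\,dp\le\frac{23}{k+1}\sum_{i=1}^d\operatorname{sd}(X_i).\tag{1.1}$$
For bounded risks, a bound of order $1/k$ follows from Jackson's theorem, because $k$ moments of $S$ are fixed (see [10]). That argument fails for Pareto risks, which have only finitely many moments. We know of no earlier sharp rate in $k$ for such risks, and of no joint rate in $n$ and $k$.

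Our main tool is a randomly perturbed sum whose law depends only on the $k$-dimensional marginals. Its construction extends an identity of Williams [21] for the Cauchy law, which was used by Pillai and Meng [16]. It also borrows from quantum mean estimation. Kothari and O'Donnell [11] use the same arctangent phases. Their theorem, combined with the polynomial method [1], gives a counterpart of Proposition 2.5 that holds with constant probability. We need a tail bound, and we prove it directly. Our choice of scale is modelled on [5, 8]. The estimators use control variates, and the lower bounds use moment matching, as in [12].

Section 2 constructs the perturbed sum. Section 3 gives the estimators and the upper bounds, and Section 4 the lower bounds. Section 5 treats a fixed level and Pareto risks. Section 6 concludes.

## 2. Local approximations of the sum

Throughout, $c$ and $C$ are positive universal constants which may change from line to line. Marginal laws are integrable and not concentrated at one point. We write
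$$W(S,S')=\int_0^1|Q_p(S)-Q_p(S')|\,dp.$$
This Wasserstein distance equals the $L^1$ distance between the distribution functions. It also equals the supremum of $|\mathbb E\phi(S)-\mathbb E\phi(S')|$ over 1-Lipschitz $\phi$.

Given weights $w_i\ge0$ with sum 1, we put, for $x\in\mathbb R^d$,
$$s(x)=\sum_iw_ix_i,\qquad\|x\|^2=\sum_iw_ix_i^2.$$

### 2.1. Local variables

**Definition 1.** Let $1\le k\le d$. A *class of order $k$* is the set $\mathcal F$ of all laws on $\mathbb R^d$ that have the same $k$-dimensional marginals as some given law.

**Definition 2.** A function on $\mathbb R^d$ is *$k$-local* if it is a finite sum of functions of at most $k$ coordinates each. A random variable $T(x)$, whose law $\kappa(x,\cdot)$ depends measurably on $x$, is *$k$-local* if $x\mapsto\kappa(x,A)$ is $k$-local for every Borel set $A$.

**Lemma 2.1.**

1. *$T$ is $k$-local if $x\mapsto\mathbb Ee^{\mathrm iuT(x)}$ is $k$-local for every real $u$.*
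2. *If $T$ is $k$-local and each $x_i$ is a fixed function of $X_i$, the law $\mathbb E\kappa(x,\cdot)$ is the same for all members of a class of order $k$.*
3. *Suppose that $T_1$ is $k_1$-local and that, given any value of $T_1$, the variable $T_2$ is $k_2$-local. Then every function of $(T_1,T_2)$ is $(k_1+k_2)$-local.*

*Proof.* Let $x^I$ be $x$ with the coordinates outside $I$ replaced by 0. Every function decomposes as $f=\sum_Jf_J$, where
$$f_J(x)=\sum_{I\subset J}(-1)^{|J\setminus I|}f(x^I)$$
depends only on the coordinates in $J$. It is $k$-local if and only if $f_J=0$ for $|J|>k$. Define finite signed measures $\kappa_J(x,\cdot)$ by the same formula.

Assertion (1) follows from the uniqueness of Fourier transforms. Assertion (2) follows from $\kappa=\sum_{|J|\le k}\kappa_J$. For (3), expand both kernels. The term $\kappa_{1,J_1}(x,dt_1)\,\kappa_{2,J_2}(t_1,x,dt_2)$ involves only the coordinates in $J_1\cup J_2$. □

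### 2.2. The rotated sum

For an integer $m\ge1$, let $\Theta$ have the Fejér density on $(0,\pi)$,
$$f_m(\vartheta)=\frac{\sin^2m\vartheta}{\pi m\sin^2\vartheta}=\frac1\pi\sum_{|l|<m}\Big(1-\frac{|l|}m\Big)e^{2\mathrm il\vartheta}\le\frac m\pi .$$

**Definition 3.** The *rotated sum* is $H_m(x)=\sum_iw_i\tan(\Theta+\arctan x_i)$.

**Proposition 2.2.** *The variable $H_m$ is $(m-1)$-local, and $H_1(x)$ is standard Cauchy for every $x$. Moreover, for $I\subset\{1,\dots,d\}$ and $u>0$,*
$$\mathbb P\Big(\Big|\sum_{i\in I}w_i\big[\tan(\Theta+\arctan x_i)-x_i\big]\Big|>u\Big)\le\frac2{\pi mu}\sum_{i\in I}w_i(1+x_i^2).\tag{2.1}$$

*Proof.* Put $\zeta_j=e^{2\mathrm i\arctan x_j}$ and $p_l=\sum_jw_j\zeta_j^l$. The function
$$\Phi(z)=\mathrm i\sum_jw_j\frac{1-\zeta_jz}{1+\zeta_jz}=\mathrm i+2\mathrm i\sum_{l\ge1}p_l(-z)^l$$
maps the unit disc into the upper half-plane, and $\Phi(e^{2\mathrm i\Theta})=H_m(x)$ almost surely.

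For $u>0$, the function $e^{\mathrm iu\Phi(z)}=\sum_{l\ge0}c_lz^l$ is therefore bounded. So the $c_l$ are the Fourier coefficients of its boundary values, and
$$\mathbb Ee^{\mathrm iuH_m(x)}=\sum_{l=0}^{m-1}\Big(1-\frac lm\Big)c_l .$$
Here $c_0=e^{-u}$, and $c_l$ is a polynomial of degree at most $l$ in the 1-local functions $p_1,\dots,p_l$. Negative $u$ are handled by conjugation. This proves the first two assertions.

The variable $Z=\cot\Theta$ has a density bounded by $1/(\pi m)$, and
$$\tan(\Theta+\arctan y)-y=\frac{1+y^2}{Z-y}.$$
Boole's identity [2] states that, for $v_i\ge0$, the set $\{z\in\mathbb R:|\sum_iv_i/(z-x_i)|>u\}$ has Lebesgue measure $2\sum_iv_i/u$. This gives (2.1). □

**Corollary 2.3.** *Inequality (1.1) holds for any two members of a class of order $k$ with finite variances.*

*Proof.* Let $\sigma_i=\operatorname{sd}(X_i)$, $\sigma=\sum_i\sigma_i$, $w_i=\sigma_i/\sigma$ and $x_i=(X_i-\mathbb EX_i)/\sigma_i$. Take $m=\lfloor k/3\rfloor+1\ge(k+1)/3$. The median $T(x)$ of three independent copies of $H_m(x)$ is $k$-local.

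For $|T(x)-s(x)|$ to exceed $u$, at least two of the copies must deviate by more than $u$. With $a=2(1+\|x\|^2)/(\pi m)$, (2.1) therefore gives, for fixed $x$,
$$\mathbb E|T(x)-s(x)|\le a+\int_a^\infty\Big(\frac{3a^2}{u^2}-\frac{2a^3}{u^3}\Big)du=3a.$$
Since $\mathbb E\|x\|^2=1$, the law of $(S-\mathbb ES)/\sigma$ is within $W$-distance $12/(\pi m)$ of a law common to the whole class. The result follows because $72/\pi<23$. □

### 2.3. Choice of the scale

The error in (2.1) is quadratic in $\|x\|$. To combine it with a sample, we need an error linear in $\|x\|$. So we rescale $x$ by a random factor, which must itself be local. For $B>0$, put
$$\chi_B(y)=\min(1,y^2/B^2),\qquad a(B)=\sum_iw_i\chi_B(x_i).$$

**Lemma 2.4.** *There is a universal $\rho>1$ with the following property. For each integer $L\ge0$, with $k_L=\sum_{0\le l<L}\lceil\rho^l\rceil$, there is a $k_L$-local variable $B\ge1$ such that, for every $x$,*
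$$\mathbb E\,a(B)\le\rho^{-2L},\qquad\mathbb EB\le1+C\rho^L\|x\|.$$

*Proof.* For $r\ge1$, define a polynomial $q_r$ of degree $r$ by
$$q_r(\sin^2\vartheta)=1-\frac{\sin^2((r+1)\vartheta)}{(r+1)^2\sin^2\vartheta}=\frac2{(r+1)^2}\sum_{j,l=0}^r\sin^2((j-l)\vartheta).$$
There is a universal $c_0\in(0,1)$ such that
$$c_0\min(1,r^2a)\le q_r(a)\le\min(1,r^2a),\qquad0\le a\le1.\tag{2.2}$$
To see this, write $a=\sin^2\vartheta$ with $\vartheta\in[0,\pi/2]$. The upper bound follows from $|\sin j\vartheta|\le|j|\sin\vartheta$. If $(r+1)^2a\ge2$, the first expression gives $q_r(a)\ge1/2$. Otherwise $(r+1)\vartheta\le\pi/\sqrt2$, so each term of the sum is at least $c(j-l)^2a$.

Put $c_1=3c_0/8$ and $\rho=(1-c_1/2)^{-1/2}$. We define a Markov chain with $B_0=1$. Given $B_l=B$, let $r=\lceil\rho^l\rceil$ and $a=a(B)$. For each $i$, the chain moves to
$$B_{l+1}=2\max(B,|x_i|)\quad\text{with probability}\quad w_i\chi_B(x_i)\,\frac{q_r(a)}a .$$
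It stays at $B$ with the remaining probability $1-q_r(a)$. Since $q_r(a)/a$ is a polynomial of degree $r-1$, this step is $r$-local. Hence $B_L$ is $k_L$-local.

We have $\chi_B(y)\max(B,|y|)^2=y^2$. By (2.2), $\mathbb E(B_{l+1}^2-B_l^2)\le4r^2\|x\|^2$. Summing over $l$ gives the bound on $\mathbb EB_L$.

Given that a move occurs, the index $i$ has law $\pi_i=w_i\chi_B(x_i)/a$. The move increases no term $\chi_B(x_j)$, and it divides by at least 4 each term with $|x_j|\le|x_i|$. For independent $i,j$ with law $\pi$, the event $|x_j|\le|x_i|$ has probability at least $1/2$. Using $q_r(a)\ge c_0r^2a/(1+r^2a)$, we get
$$\mathbb E[a(B_{l+1})\mid B_l]\le a-\tfrac38\,a\,q_r(a)\le(1-c_1)a+\frac{c_1a}{1+r^2a}.$$
The right side is increasing and concave in $a$. By Jensen's inequality, $\mathbb Ea(B_l)\le\rho^{-2l}$ implies $\mathbb Ea(B_{l+1})\le(1-c_1/2)\rho^{-2l}=\rho^{-2(l+1)}$. Since $a(B_0)\le1$, induction completes the proof. □

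**Proposition 2.5.** *For all $k\ge1$, all $d$ and all weights, there is a $k$-local variable $T$ such that, for all $x\in\mathbb R^d$ and $u>0$,*
$$\mathbb P\big(|T(x)-s(x)|\ge u\big)\le\frac{\Delta(x)^2}{u^2},\qquad\text{where }\ \Delta(x)=C\,\frac{1+\|x\|}k .$$
*In particular, $\mathbb E|T(x)-s(x)|\le2\Delta(x)$.*

*Proof.* Fix $L$ and put $m=\lceil\rho^L\rceil$. Draw $B$ as in Lemma 2.4. Let $\lambda=B/m$ and $T_0=\lambda H_m(x/\lambda)$, with a new angle $\Theta$. Then $T_0$ is $(k_L+m-1)$-local.

Condition on $B$, and let $a=a(B)$ and $I=\{i:|x_i|\le B\}$. Note that
$$\sum_{i\in I}w_ix_i^2\le B^2a,\qquad\sum_{i\notin I}w_i\le a,\qquad B\sqrt a\le\|x\|.$$
Write $T_0-s(x)=E_1+E_2-E_3$. Here $E_1$ is the contribution of the indices in $I$, and
$$E_2=\lambda\sum_{i\notin I}w_i\tan\big(\Theta+\arctan(x_i/\lambda)\big),\qquad E_3=\sum_{i\notin I}w_ix_i .$$
By (2.1),
$$\mathbb P(|E_1|>u\mid B)\le\frac{\lambda+B^2a/\lambda}{mu}=\frac{B/m^2+Ba}u.$$
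If $\Theta$ were uniform, $E_2$ would be Cauchy with scale at most $\lambda a$, by Proposition 2.2. Since $f_m\le m/\pi$, we obtain $\mathbb P(|E_2|>u\mid B)\le m\lambda a/u=Ba/u$. Finally, $|E_3|\le\|x\|\sqrt a$ by the Cauchy–Schwarz inequality. Adding these bounds and using Lemma 2.4,
$$\mathbb P(|T_0-s(x)|>3u)\le\frac1u\,\mathbb E\Big[\frac B{m^2}+3\|x\|\sqrt{a(B)}\Big]\le C\,\frac{1+\|x\|}{mu}.$$

Let $T$ be the median of three independent copies of $T_0$. Its tail is at most three times the square of this bound. It is local of order $3(k_L+m-1)$, a number which vanishes for $L=0$ and is at most $C\rho^L$. Take the largest $L$ for which this number is at most $k$. Then $m\ge ck$, and the result follows. □

## 3. Estimation with information on sub-vectors

### 3.1. Minimax errors

We observe $n\ge0$ independent copies of $\mathbf X$, whose law $P$ belongs to a known class $\mathcal F$ of order $k$.

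**Definition 4.** The minimax errors for Lipschitz functions, shortfalls and quantiles are
$$\begin{aligned}
\mathcal R_n^{\rm Lip}(\mathcal F)&=\sup_{\phi\ 1\text{-Lipschitz}}\ \inf_{\hat\theta}\ \sup_{P\in\mathcal F}\mathbb E\big|\hat\theta-\mathbb E_P\phi(S)\big|,\\
\mathcal R_n^{\rm ES}(\mathcal F)&=\inf_{\widehat{\rm ES}}\ \sup_{P\in\mathcal F}\mathbb E\sup_{0<p<1}(1-p)\big|\widehat{\rm ES}_p-\mathrm{ES}_p(S)\big|,\\
\mathcal R_n^{Q}(\mathcal F)&=\inf_{\widehat Q}\ \sup_{P\in\mathcal F}\mathbb E\int_0^1\big|\widehat Q_p-Q_p(S)\big|\,dp.
\end{aligned}$$
The infima are over all estimators, which may depend on $\mathcal F$.

For $n=0$, the number $2\mathcal R_0^{\rm Lip}(\mathcal F)$ is the $W$-diameter of the set of possible laws of $S$.

We shall describe $e_F$ through a variant of Klass's $K$-function [9]. Let $\xi$ be a variable with law $F$ minus its mean. For $N\ge1$, let $b=b_F(N)>0$ be the solution of
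$$\mathbb E\frac{\xi^2}{b(b+|\xi|)}=\frac1N.\tag{3.1}$$
It exists and is unique, since the left side decreases continuously from $\infty$ to 0. The function $h_N(y)=y/(b+|y|)$ satisfies
$$|h_N|\le1,\qquad\mathbb Eh_N(\xi)^2\le\frac1N,\qquad\mathbb E[\xi h_N(\xi)]=\mathbb E|\xi-bh_N(\xi)|=\frac bN.\tag{3.2}$$

**Lemma 3.1.** *We have $c\,b_F(N)/N\le e_F(N)\le3\,b_F(N)/N$ and $e_F(N)\ge c\,e_F(1)/\sqrt N$.*

*Proof.* For the upper bound, split $\xi$ into $bh_N(\xi)$ and the remainder, centre both parts, and use (3.2).

For the lower bound, take independent copies $\xi_j$ of $\xi$, and let $A=\mathbb E(\sum_{j\le N}\xi_j^2)^{1/2}$. The Marcinkiewicz–Zygmund inequality gives $Ne_F(N)\ge cA$. By symmetry and Jensen's inequality, with $0/0=0$,
$$A=N\,\mathbb E\frac{\xi_1^2}{(\sum_j\xi_j^2)^{1/2}}\ge N\,\mathbb E\frac{\xi_1^2}{|\xi_1|+(\sum_{j\ge2}\xi_j^2)^{1/2}}\ge N\,\mathbb E\frac{\xi^2}{|\xi|+A}.$$
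Comparison with (3.1) gives $A\ge b$.

Finally, $b$ increases with $N$, and hence so does $b^2/N=\mathbb E[b\xi^2/(b+|\xi|)]$. This gives the last assertion. □

### 3.2. Estimation procedure

Let $\mu=\mathbb ES$, which is known.

1. Choose weights $w_i$, functions $x_i=x_i(X_i)$ and $\tau>0$ so that $\mu+\tau s(x)$ is equal or close to $S$. The choices are given in the proof below. Let $x^1,\dots,x^n$ be the transformed sample.
2. Let $\kappa(x,\cdot)$ be the law of the variable $T(x)$ of Proposition 2.5. Compute $\nu=\mathbb E\kappa(x,\cdot)$ from the laws of the sub-vectors, as in Lemma 2.1.
3. Estimate the law of $s(x)$ by the signed measure
$$\hat\nu=\nu+\frac1n\sum_{j=1}^n\big(\delta_{s(x^j)}-\kappa(x^j,\cdot)\big),$$
or by $\hat\nu=\nu$ if the sample is not used.

### 3.3. Upper bounds

**Theorem 3.2.** *Let $\mathcal F$ be a class of order $k$ with integrable marginal laws $F_1,\dots,F_d$. For every $n\ge0$,*
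$$\max\big\{\mathcal R_n^{\rm Lip}(\mathcal F),\,\mathcal R_n^{\rm ES}(\mathcal F)\big\}\le C\sum_{i=1}^de_{F_i}\big((n+1)k^2\big).$$
*If the marginal laws have a moment of order $\gamma>2$, then*
$$\mathcal R_n^Q(\mathcal F)\le\frac{C_\gamma}{\sqrt{k(n+k)}}\sum_{i=1}^d\|X_i-\mathbb EX_i\|_\gamma,$$
*where $C_\gamma$ depends only on $\gamma$.*

*Proof.* Write $P_nf$ and $Pf$ for the empirical and true means of a function $f(x)$. Put
$$G_t(x)=\mathbf 1\{s(x)\le t\}-\kappa(x,(-\infty,t]).$$
By Proposition 2.5,
$$|G_t(x)|\le\min\Big(1,\frac{\Delta(x)^2}{(t-s(x))^2}\Big),\qquad\int|G_t(x)|\,dt=\mathbb E|T(x)-s(x)|\le2\Delta(x).\tag{3.3}$$

*Lipschitz functions.* Let $N=(n+1)k^2$, $b_i=b_{F_i}(N)$ and $b=\sum_ib_i$. With $h_{i,N}$ the function in (3.2) for $F_i$, take
$$w_i=b_i/b,\qquad x_i=\sqrt N\,h_{i,N}(X_i-\mathbb EX_i),\qquad\tau=b/\sqrt N.$$
Then $\mathbb E|S-\mu-\tau s(x)|\le b/N$ and $\mathbb E\|x\|^2\le1$. In particular, $P\Delta^2\le C/k^2$.

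For a 1-Lipschitz $\phi$, the function $R(x)=\phi(s(x))-\int\phi\,d\kappa(x,\cdot)$ satisfies $|R|\le2\Delta$. The error $\int\phi\,d\hat\nu-\mathbb E\phi(s(x))$ equals $(P_n-P)R$ if $n\ge1$, and $-PR$ if $n=0$. Its mean absolute value is thus at most $C/(k\sqrt{n+1})=C/\sqrt N$.

On the scale of $S$, the total error is at most $C\tau/\sqrt N+b/N\le Cb/N$. Lemma 3.1 gives the claim.

*Shortfalls.* Keep the same choices. For $\phi(y)=(y-t)_+$, we have $R=-\int_t^\infty G_u\,du$. Consider the two families of functions $\int_t^\infty(G_u)_\pm\,du$, $t\in\mathbb R$. Each is continuous and monotone in $t$, with envelope $2\Delta$. So its subgraphs are nested and form a Vapnik–Chervonenkis class of index at most 2.

For such a family, the expected supremum of $|P_n-P|$ is at most $Cn^{-1/2}$ times the $L^2(P)$ norm of the envelope [20, Theorems 2.6.7 and 2.14.1]. The preceding bound is therefore uniform in $t$; for $n=0$ this is immediate. Thus $\hat\pi(t)=\int(\mu+\tau y-t)_+\,\hat\nu(dy)$ satisfies
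$$\mathbb E\sup_t\big|\hat\pi(t)-\mathbb E(S-t)_+\big|\le Cb/N.$$
It remains to substitute $\hat\pi$ in the formula $(1-p)\mathrm{ES}_p(S)=\inf_t\{(1-p)t+\mathbb E(S-t)_+\}$.

*Quantiles.* We may assume $\gamma\le3$. Take
$$\sigma_i=\|X_i-\mathbb EX_i\|_\gamma,\qquad\tau=\sum_i\sigma_i,\qquad w_i=\sigma_i/\tau,\qquad x_i=(X_i-\mathbb EX_i)/\sigma_i.$$
Then $S=\mu+\tau s(x)$, and $\mathbb E\|x\|^\gamma\le1$ by Jensen's inequality.

Let $F_s$ be the distribution function of $s(x)$, and let $\widehat F(t)=\hat\nu((-\infty,t])$. Following the rearrangement method of [3], put
$$\widehat Q_p=\mu+\tau\int\big(\mathbf 1\{\widehat F(t)<p\}-\mathbf 1\{t<0\}\big)\,dt.$$
The same formula with $F_s$ gives $Q_p(S)$. Hence
$$|\widehat Q_p-Q_p(S)|\le\tau\int\big|\mathbf 1\{\widehat F(t)<p\}-\mathbf 1\{F_s(t)<p\}\big|\,dt,\tag{3.4}$$
and the integral of this over $p$ is at most $\tau\int|\widehat F-F_s|$.

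If $n<k$, we do not use the sample. Then $\int|\widehat F-F_s|=\int|PG_t|\,dt\le C/k$, as required.

If $n\ge k$, then $\widehat F(t)-F_s(t)=(P_n-P)G_t$. By (3.3) and $|s(x)|\le\|x\|$,
$$\int G_t(x)^2(1+|t|)^{\gamma-1}dt\le C\Delta(x)\big(1+|s(x)|+\Delta(x)\big)^{\gamma-1}\le\frac Ck(1+\|x\|)^\gamma.$$
The function $(1+|t|)^{1-\gamma}$ is integrable, so the Cauchy–Schwarz inequality gives
$$\mathbb E\int|\widehat F-F_s|\le\frac1{\sqrt n}\int(PG_t^2)^{1/2}dt\le\frac{C_\gamma}{\sqrt{nk}}.\qquad\square$$

## 4. Lower bounds

**Theorem 4.1.** *Let $F$ be integrable and non-degenerate, $k\ge1$ and $n\ge0$. For all sufficiently large $d$, each of the following inequalities holds for some class $\mathcal F$ of order $k$ whose $d$ marginal laws all equal $F$:*
$$\mathcal R_n^{\rm Lip}(\mathcal F)\ge c\,d\,e_F\big((n+1)k^2\big),\tag{4.1}$$
$$\mathcal R_n^{\rm ES}(\mathcal F)\ge c\,d\,\frac{e_F(k^2)}{\sqrt{n+1}},\tag{4.2}$$
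$$\mathcal R_n^{Q}(\mathcal F)\ge c\,d\,\frac{e_F(1)}{\sqrt{k(n+k)}}.\tag{4.3}$$
*If $F$ has finite variance $\sigma^2$, then (4.2) and (4.3) hold for every $n$ as soon as $d\ge Ck^2\sigma^2/e_F(1)^2$.*

Thus (4.1) matches Theorem 3.2 up to universal constants. The bounds (4.2) and (4.3) match it up to constants depending on $F$, when $F$ has a finite variance and a moment of order $\gamma>2$, respectively.

The proof occupies this section. We may assume that $F$ has mean 0, and we let $\xi$ have law $F$.

### 4.1. Mixture models

Let $M$ be a random probability measure on $\mathbb R$, and $\psi$ a random variable in $[-1,1]$ on the same space.

**Definition 5.** The pair $(M,\psi)$ is *admissible* if
$$\mathbb EM=F,\qquad\mathbb E[\psi M^{\otimes k}]=0,\qquad\mathbb E\psi^2\le\frac1{n+1}.$$

For such a pair and $d\ge k$, the laws $P_0=\mathbb E[M^{\otimes d}]$ and $P_1=\mathbb E[(1+\psi)M^{\otimes d}]$ belong to the same class of order $k$, with marginal laws $F$. Put $Y=\int y\,M(dy)$. Let $r_d=\mathbb E|S/d-Y|$, where $\mathbf X$ has law $M^{\otimes d}$ given $M$. By the law of large numbers, $r_d\to0$. If the variance is finite, $r_d\le\sigma/\sqrt d$.

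**Lemma 4.2.** *Let $\theta(P)$ take values in a metric space. Under $P_0$ or under $P_1$, any estimator of $\theta$ has mean error at least $\frac16\operatorname{dist}(\theta(P_0),\theta(P_1))$. Moreover, for 1-Lipschitz $\phi$,*
$$\big|\mathbb E_{P_1}\phi(S/d)-\mathbb E_{P_0}\phi(S/d)\big|\ge\big|\mathbb E[\psi\phi(Y)]\big|-\|\psi\|_\infty r_d.$$

*Proof.* The $\chi^2$ divergence of $P_1^{\otimes n}$ from $P_0^{\otimes n}$ is at most $(1+\mathbb E\psi^2)^n-1\le e-1$. Their total variation distance is thus at most $\frac12\sqrt{e-1}<\frac23$. Integrating the triangle inequality against the minimum of the two laws gives the first assertion. For the second, the difference of expectations equals $\mathbb E[\psi\phi(S/d)]$. □

The next lemma provides the cancellation of the $k$-dimensional marginals. Let $\eta=\pi/(18k)$.

**Lemma 4.3.** *There is a symmetric random angle $\Theta=l\eta$ modulo $\pi$, with $l$ an integer, such that, with $\varepsilon=(-1)^l$:*

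1. *$\mathbb E[\varepsilon f(\Theta)]=0$ for every trigonometric polynomial $f$ of degree at most $k$ in $2\vartheta$;*
2. *$\mathbb E\sin^2\Theta\le1/(10k^2)$;*
3. *$\mathbb P(\varepsilon=1,\Theta\ne0)\le0.18$ and $\mathbb P(\Theta=\eta)=\mathbb P(\Theta=-\eta)\ge0.23$;*
4. *for some real $\omega$, $\big|\mathbb E[\varepsilon(\sin^2\Theta)^{1+\mathrm i\omega}]\big|\ge c(1+|\omega|)/k^2$.*

*Proof.* Let $r=4k$ and $J(\vartheta)=(\sin r\vartheta/(r\sin\vartheta))^4$. This Jackson kernel has degree $8k-2$ in $2\vartheta$, and its mean over a period is $(2r^2+1)/(3r^3)$.

Modulo $\pi$, there are $9k$ even multiples of $\eta$ and $9k$ odd ones. Averaging over either set gives the exact mean of a trigonometric polynomial of degree less than $9k$ in $2\vartheta$. So $J$ has the same sum over both sets, namely
$$\Sigma=\tfrac32\big(1+\tfrac1{2r^2}\big)\in\big[\tfrac32,\tfrac{99}{64}\big].$$
Give $l\eta$ the probability $J(l\eta)/(2\Sigma)$. The same exactness, applied to $Jf$, proves (1).

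The mean of $J\sin^2\vartheta$ is at most that of $\sin^2r\vartheta/(r^4\sin^2\vartheta)$, which is $r^{-3}$. Hence $\mathbb E\sin^2\Theta\le9k/(\Sigma r^3)$, which gives (2). Assertion (3) follows from $J(0)=1$ and $J(\eta)\ge\big(\sin(2\pi/9)/(2\pi/9)\big)^4>0.718$.

For (4), let $V=\sin^2\Theta$ and $v=\sin^2\eta\ge1/(81k^2)$. Every non-zero value of $V$ other than $v$ is at least $3v$. Fix a smooth function $\zeta(t)=\int\hat\zeta(\omega)e^{\mathrm i\omega t}d\omega$, supported in $(-1,1)$, with $\zeta(0)=1$. With the terms where $V=0$ read as 0,
$$0.46\,v\le\big|\mathbb E[\varepsilon V\zeta(\log(V/v))]\big|\le\int|\hat\zeta(\omega)|\,\big|\mathbb E[\varepsilon V^{1+\mathrm i\omega}]\big|\,d\omega.$$
Since $\int|\hat\zeta(\omega)|(1+|\omega|)\,d\omega$ is a finite constant, (4) follows. □

### 4.2. Perturbing the body of the law

Let $\beta=b_F(k^2)$ and $g=k\,(h_{k^2}-\mathbb Eh_{k^2}(\xi))$. By (3.2),
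$$\mathbb Eg(\xi)=0,\qquad v_g:=\mathbb Eg(\xi)^2\le1,\qquad|g|\le2k,\qquad\mathbb E[\xi g(\xi)]=\beta/k.$$
Let $M_\vartheta$ be the probability measure whose density with respect to $F$ is
$$(\cos\vartheta+g\sin\vartheta)^2+(1-v_g)\sin^2\vartheta=1+g\sin2\vartheta+(g^2-v_g)\sin^2\vartheta.$$
By the symmetry of $\Theta$ and Lemma 4.3(2), $\mathbb EM_\Theta\le2F$.

With probability $1/2$, take $M=M_\Theta$ and $\psi=\varepsilon/\sqrt{n+1}$. Otherwise take $M=2F-\mathbb EM_\Theta$ and $\psi=0$. This pair is admissible, because $M_\vartheta^{\otimes k}$ is a trigonometric polynomial of degree at most $k$ in $2\vartheta$.

The mean $y(\vartheta)$ of $M_\vartheta$ satisfies $y(0)=0$ and $y(\eta)-y(-\eta)=2u$, where $u=(\beta/k)\sin2\eta\ge2\beta/(9k^2)$. Take $\phi(t)=\min(|t|,u)$. Then $\phi(y(\eta))+\phi(y(-\eta))\ge u$, and Lemma 4.3(3) gives
$$\big|\mathbb E[\psi\phi(Y)]\big|\ge\frac{(0.23-0.18)\,u}{2\sqrt{n+1}}\ge\frac\beta{180\,k^2\sqrt{n+1}}.\tag{4.4}$$

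*Proof of (4.2).* Suppose that $r_d\le\beta/(360k^2)$. This holds for large $d$. By Lemma 3.1, it holds in the stated range of $d$ when the variance is finite. By Lemma 4.2, the expectations of $\phi(S/d)$ under $P_0$ and $P_1$ differ by at least half the right side of (4.4).

Now $\phi(t)=u-(t+u)_++2t_+-(t-u)_+$. So, for some $t$, the two values of $\mathbb E(S-t)_+$ differ by at least $cd\beta/(k^2\sqrt{n+1})$. Since $\mathbb E(S-t)_+=\sup_p(1-p)(\mathrm{ES}_p(S)-t)$, the two functions $p\mapsto(1-p)\mathrm{ES}_p(S)$ are at least as far apart in the uniform norm. Lemmas 4.2 and 3.1 conclude the proof. □

### 4.3. Perturbing the tail of the law

*Proof of (4.1).* Let $N=(n+1)k^2$, $b=b_F(N)$ and $h=h_N$. It suffices to find an admissible pair and a 1-Lipschitz $\phi$ such that
$$\big|\mathbb E[\psi\phi(Y)]\big|\ge cb/N.\tag{4.5}$$
Indeed, $t\mapsto d\,\phi(t/d)$ is 1-Lipschitz, so Lemmas 4.2 and 3.1 then give (4.1) for large $d$.

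Let $A=\{y:|y|>\beta\}$. Equation (3.1) for $\beta$ gives
$$F(A)\le2/k^2,\qquad\mathbb E[\xi^2;\,\xi\notin A]\le2\beta^2/k^2.$$
Suppose first that $\mathbb E[\xi h(\xi);\xi\notin A]\ge b/(2N)$. Since $yh(y)\le y^2/b$, we get $b\le2\beta\sqrt{n+1}$. Then (4.4) implies (4.5).

Otherwise, $\mathbb E[\xi h(\xi);\xi\in A]\ge b/(2N)$ by (3.2). Independently of $\Theta$, draw a point $z$ from the sub-probability measure $\frac{k^2}4\mathbf 1_AF$, whose mass is at most $1/2$. When a point is drawn, put
$$M=\cos^2\Theta\;F+\sin^2\Theta\;\delta_z,\qquad\psi=\varepsilon\,|h(z)|\,|z|^{-\mathrm i\omega},$$
with $\omega$ from Lemma 4.3(4). This event contributes at most $(\frac12+\frac1{40})F$ to $\mathbb EM$. On the complementary event, we can therefore take for $M$ a fixed probability measure that makes $\mathbb EM=F$. There we put $\psi=0$.

We have $|\psi|\le1$ and $\mathbb E|\psi|^2\le k^2/(4N)$. Also $\mathbb E[\psi M^{\otimes k}]=0$, by Lemma 4.3(1) applied for each $z$. So the real and imaginary parts of $\psi$ both give admissible pairs.

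The complex function $\phi(t)=|t|^{1+\mathrm i\omega}/(1+|\omega|)$ is 1-Lipschitz. When a point is drawn, $Y=z\sin^2\Theta$. Hence
$$\big|\mathbb E[\psi\phi(Y)]\big|=\frac{k^2}4\,\mathbb E[\xi h(\xi);\xi\in A]\;\frac{\big|\mathbb E[\varepsilon(\sin^2\Theta)^{1+\mathrm i\omega}]\big|}{1+|\omega|}\ge\frac{cb}N.$$
One of the four choices of real or imaginary parts of $\psi$ and $\phi$ satisfies (4.5). □

### 4.4. Perturbing the quantile function

*Proof of (4.3).* Let $g(y)=\frac12(\operatorname{sgn}y-\mathbb E\operatorname{sgn}\xi)$. For $|t|\le1$, the probability measure $M_t=(1+tg)F$ has mean $\tau t$, where $\tau=e_F(1)/2$.

Let $K=8k$ and $t_l=-1+2l/K$ for $0\le l\le K$. For $v=(v_0,\dots,v_{K-1})$, with $v_{-1}=v_K=0$, put
$$\Lambda_v(l)=\frac1{K+1}+v_l-v_{l-1},\qquad P_v=\sum_l\Lambda_v(l)\,M_{t_l}^{\otimes d}.$$
Choose a subspace $E\subset\mathbb R^K$ of dimension $D=4k$ on which $\sum_l(v_l-v_{l-1})t_l^j=0$ for $1\le j\le k$. Let $a=1/(18\sqrt{k(n+k)})$.

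For $v\in E\cap[-a,a]^K$, the vector $\Lambda_v$ is a probability vector. The corresponding laws $P_v$ belong to one class of order $k$ with marginal laws $F$. Their Kullback–Leibler divergences satisfy
$$\mathrm{KL}(P_v^{\otimes n}\,\|\,P_0^{\otimes n})\le n\,\chi^2(\Lambda_v\|\Lambda_0)\le4n(K+1)^2a^2\le D/4.$$

By Vaaler's theorem [19], $E\cap[-a,a]^K$ has volume at least $(2a)^D$. By the theorem of Meyer and Pajor [15], the section by $E$ of the $\ell^1$ ball of radius $R$ has volume at most $(2R)^D/D!$. Take $R=Da/e^2$. A maximal subset of $E\cap[-a,a]^K$ which is $R$-separated in $\ell^1$ then has at least $e^D$ elements. By Fano's inequality, any test among the corresponding laws has average error probability at least $1-(D/4+\log2)/D>1/2$.

The $W$-distance between the laws of $\tau t_l$ under $\Lambda_v$ and $\Lambda_{v'}$ is $(2\tau/K)\|v-v'\|_1$. Also $\sum_l|\Lambda_v(l)-\Lambda_{v'}(l)|\le2\|v-v'\|_1$. Let $r_d'$ be the maximum over $l$ of $\mathbb E|S/d-\tau t_l|$ under $M_{t_l}^{\otimes d}$. Testing against 1-Lipschitz functions shows that the laws of $S/d$ under $P_v$ and $P_{v'}$ are at $W$-distance at least
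$$(2\tau/K-2r_d')\,\|v-v'\|_1.$$
We have $r_d'\to0$, and $r_d'\le\sigma\sqrt{2/d}$ if the variance is finite. So $r_d'\le\tau/(2K)$ for the values of $d$ in the theorem. The quantile functions of $S$ under the selected laws are then separated in $L^1$ by $d\tau R/K=d\tau a/(2e^2)$. By the testing bound, the minimax error is at least a quarter of this. □

*Remark.* All the laws used above are exchangeable, so knowing that $\mathbf X$ is exchangeable does not improve the rates.

*Remark.* The overlap between sub-vectors matters. Suppose that only the laws of $d/k$ disjoint blocks of size $k$ are known. Taking equal coordinates within each block shows that, for large $d/k$, the lower bounds for $k=1$ still apply.

## 5. Applications

### 5.1. Value at Risk at a fixed level

A single quantile cannot be estimated accurately if the distribution function is almost flat near it. We use the following condition.

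**Assumption 5.1.** We have $|X_i-\mathbb EX_i|\le\sigma_i$ almost surely; put $\sigma=\sum_i\sigma_i$. The distribution function $F_s$ of $(S-\mathbb ES)/\sigma$ is $L$-Lipschitz. For some $\ell>0$, its $p$-quantile $t_p$ satisfies $|F_s(t)-p|\ge\ell|t-t_p|$ on $[-1,1]$.

**Theorem 5.2.** *Let $0<p<1$ and $n\ge0$. For every class of order $k$ with $|X_i-\mathbb EX_i|\le\sigma_i$, there is an estimator such that, under each law of the class satisfying Assumption 5.1,*
$$\mathbb E|\widehat Q_p-Q_p(S)|\le C\,\frac L\ell\,\frac\sigma{\sqrt{k(n+k)}}.$$
*Conversely, let $d$ be large enough, depending on $p$, $k$ and $n$. Some class of order $k$ contains two laws satisfying Assumption 5.1, with $\sigma_i=1$, $L=3/4$ and $\ell=1/4$, such that every estimator has mean error at least $c_p\,d/\sqrt{k(n+k)}$ under one of them. Here $c_p>0$ depends only on $p$.*

*Proof.* Use the quantile estimator of Theorem 3.2 with these $\sigma_i$, after setting $\widehat F=0$ to the left of $-1$ and $\widehat F=1$ to the right of $1$. Now $\|x\|\le1$, so (3.3) gives $PG_t^2\le P|G_t|\le CL/k$. Necessarily $L\ge1/2$. In both cases $n<k$ and $n\ge k$, we obtain
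$$\mathbb E\big(\widehat F(t)-F_s(t)\big)^2\le a^2,\qquad a=\frac{CL}{\sqrt{k(n+k)}}.$$
The indicators in (3.4) differ only if $|t|\le1$ and $|\widehat F(t)-F_s(t)|\ge\ell|t-t_p|$. By Chebyshev's inequality,
$$\mathbb E|\widehat Q_p-Q_p(S)|\le\sigma\int\min\Big(1,\frac{a^2}{\ell^2(t-t_p)^2}\Big)dt=\frac{4\sigma a}\ell.$$

For the converse, let $t_0=2p-1=\cos\vartheta_0$. For $\vartheta\in[0,\pi]$, put
$$D(\vartheta)=\frac1k\sum_{l=k+4}^{3k+3}\cos l\vartheta_0\,\cos l\vartheta,\qquad\Psi(\cos\vartheta)=D(\vartheta)\sin^3\vartheta.$$
Since $\cos^2l\vartheta_0+\cos^2(l+1)\vartheta_0\ge1-|t_0|$, we have $\Psi(t_0)\ge c_p$. Next, $|\Psi'(\cos\vartheta)|\le3|D(\vartheta)|+|D'(\vartheta)|$. This gives $|\Psi'|\le Ck$ and, by Parseval's identity, $\int_{-1}^1\Psi'^2\le Ck$. Finally, $\Psi(\pm1)=0$, so $\int_{-1}^1\Psi'=0$, and for $1\le j\le k$,
$$\int_{-1}^1t^j\Psi'(t)\,dt=-j\int_0^\pi D(\vartheta)\sin^4\vartheta\cos^{j-1}\vartheta\,d\vartheta=0,$$
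because $D$ has only frequencies above $k+3$.

Let $Y$ be uniform on $[-1,1]$, and let $M$ be the law on $\{-1,1\}$ with mean $Y$. Put $\psi=c\,\Psi'(Y)/\sqrt{k(n+k)}$. For small $c$, we have $|\psi|\le1/2$, and $(M,\psi)$ is admissible for the uniform law on $\{-1,1\}$.

Draw $(\varepsilon_1,\dots,\varepsilon_d)$ from the corresponding $P_0$ or $P_1$. With an independent $U$, uniform on $[-1,1]$, put $X_i=(d\varepsilon_i+U)/(d+1)$. This step preserves the equality of the $k$-dimensional marginals and the testing bound of Lemma 4.2.

Under $P_0$, the number of positive signs is uniform on $\{0,\dots,d\}$. Hence $S/d$ is uniform on $[-1,1]$, with $p$-quantile $t_0$. Under $P_1$, its density lies in $[1/4,3/4]$, because $|\psi|\le1/2$. So both laws satisfy Assumption 5.1.

As $d\to\infty$, $S/d\to Y$, so
$$P_1(S/d\le t_0)\longrightarrow p+\frac{c\,\Psi(t_0)}{2\sqrt{k(n+k)}}.$$
Since the density is at most $3/4$, the two $p$-quantiles of $S/d$ differ by at least $c_p/\sqrt{k(n+k)}$ for large $d$. Lemma 4.2 concludes the proof. □

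### 5.2. Pareto risks

Suppose that $\mathbb P(X_i>x)=(1+x)^{-\alpha}$ with $\alpha>1$. As $b\to\infty$, the left side of (3.1) has order $b^{-2}$, $b^{-2}\log b$ or $b^{-\alpha}$, according as $\alpha>2$, $\alpha=2$ or $\alpha<2$. Put $N=(n+1)k^2$. For large $d$, Theorems 3.2 and 4.1 give
$$\frac1d\sup_{\mathcal F}\mathcal R_n^{\rm Lip}(\mathcal F)\asymp
\begin{cases}N^{-1/2},&\alpha>2,\\ \sqrt{\log(2N)/N},&\alpha=2,\\ N^{-1+1/\alpha},&1<\alpha<2.\end{cases}$$
The supremum is over the classes of order $k$ with these marginal laws, and the constants depend only on $\alpha$.

The Pareto–Clayton model of [4] has an exchangeable copula. Once exchangeability is known, the law of a single sub-vector of size $k$, which is the additional information considered there, determines the class $\mathcal F$. The upper bounds then apply without any knowledge of the Clayton form.

## 6. Conclusion

In high dimension and in the worst case, exact knowledge of the $k$-dimensional marginals multiplies the sample size by $k^2$ for Lipschitz functions of a sum of integrable risks. For quantiles, under the assumptions of Theorem 3.2 or Theorem 5.2, it turns $n$ observations into the equivalent of $k(n+k)$. The following points remain open.

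- The estimators are explicit, but the measure $\nu$ involves all subsets of at most $k$ coordinates. We give no efficient algorithm for large $k$.
- The laws of the sub-vectors are taken as exact. The effect of estimating them has to be quantified.
- Our bounds for shortfalls are only shown to match when the variance is finite, and those for quantiles when a moment of order greater than 2 exists. We also do not determine the sharp dependence on $p$ as $p\to1$.
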